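# Vanishing Numerical Errors Can Destroy the Rapid Mixing of Parallel Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk Metropolis keeps its spectral gap, up to a constant factor, when the log-density is computed with a bounded error. We show that parallel tempering has no such robustness, even when the error tends to zero. For every $\delta\in(0,1/3)$ and infinitely many $K$, we construct a multimodal target on $\mathbb R^2$ and an approximation of it whose log-densities differ by at most $K^{-1/3+\delta}$. The sampler uses $K+1$ equally spaced inverse temperatures, adjacent swaps, random walk Metropolis updates and exact draws from the reference density. Its spectral gap is at least $K^{-C}$ for the target and is $K^{-\Theta(\log K)}$ for the approximation, although all swap acceptance rates are close to $0.48$ in both cases. The cause is a percolation transition among the replicas. In the other direction, we prove that errors of size $O(\sqrt{\log K/K})$ preserve polynomial efficiency for Gaussian random walk updates, bounded test functions and a stationary start. The required accuracy is therefore a power of $K$, with an exponent between $1/3$ and $1/2$.

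## 1 Introduction

Markov chain Monte Carlo (MCMC) is often run on an approximation $\hat\pi$ of the intended density $\pi$. In a Bayesian inverse problem, for example, each evaluation of the likelihood calls a numerical solver. The user controls a tolerance
$$\sup_x|\log\hat\pi(x)-\log\pi(x)|\le\epsilon \tag{1.1}$$
and pays for making it small. Under (1.1), expectations of bounded functions change by $O(\epsilon)$. The harder matter is whether the sampler remains fast.

Cui, Dong, Jasra and Tong [7] study this for several algorithms, including parallel tempering (PT) [10]. Their bounds compare the spectral gaps of the exact kernel $P$ and the numerical kernel $\widehat P$ additively:
$$\kappa(\widehat P)\ge\kappa(P)-C\epsilon .$$
For PT the constant depends on the number $K+1$ of temperatures. Such a bound is informative only when $\epsilon$ is below the gap.

For random walk Metropolis (RWM) and simulated tempering, this restriction can be removed. Comparison of Dirichlet forms [8, 11] shows that their gaps change by a factor $e^{O(\epsilon)}$, however small the gaps are. PT targets a product of $K+1$ densities, and there the same comparison gives a factor $e^{O(K\epsilon)}$. This might seem to be an artifact, since independent replicas would lose only $e^{O(\epsilon)}$. Two questions arise:

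1. If exact PT mixes in time polynomial in $K$, does a fixed small tolerance guarantee the same for numerical PT?
2. If not, how fast must the tolerance decrease with $K$?

We answer the first question negatively. Theorem 2.1 gives a rapidly mixing PT sampler that becomes superpolynomially slow under an error of size $K^{-1/3+\delta}$. The target is specially constructed, but the algorithm is the standard one. Even from stationarity, the numerical sampler has a constant probability of missing an important mode for $K^{c\log K}$ iterations.

For the second question, Theorem 2.2 shows that a tolerance $O(\sqrt{\log K/K})$ suffices for estimating bounded functions from a stationary start. It applies to RWM updates and, more generally, to positive kernels whose moves are comparable with the exact ones. We do not close the interval between the exponents $1/3$ and $1/2$.

### 1.1 Related literature

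General perturbation bounds for Markov chains are given in [7, 17, 20] and surveyed in [21]. They require the one-step error to be small relative to the convergence rate, and our example is consistent with them. Lin, Smith and Zhao [13] show that squared local errors are what accumulate for Gibbs samplers with strong spatial mixing. Theorem 2.2 rests on a similar cancellation, combined with weak Poincaré inequalities [1, 19]. Ding and Peres [9] show that total variation mixing times are sensitive to bounded changes of edge weights. In their setting the spectral gap is stable.

For PT, sufficient conditions for rapid mixing appear in [22, 23, 24]. Zheng [25] shows that rapid mixing of the swapping chain implies that of simulated tempering. The closest work is by Lee and Shen [12]. They prove a quasi-polynomial lower bound on the gap. They also give a slow instance, specified through abstract mode weights, in which transporting one replica displaces logarithmically many others. Our numerical sampler is slow because of a barrier of this kind. What is new is that a vanishing change of the target removes the barrier completely. To our knowledge, no earlier result decides whether rapid mixing of PT survives bounded errors.

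Several proof ideas come from other subjects. Logarithmic barriers are familiar from the East model [6], and Lemma 5.3 adapts the multiscale scheme of Bravyi and Haah [5]. The second moment method over random paths follows [2, 4]. Phase transitions governed by augmenting paths occur in planted matching [16]. We also use decomposition into modes [14, 24] and a variance decomposition in the spirit of Martinelli and Toninelli [15].

### 1.2 Notations

For a kernel $R$ with invariant measure $\Pi$, let $\mathcal E_R(f)=\langle f,(I-R)f\rangle_\Pi$. As in [7], the spectral gap is
$$\kappa(R)=1-\sup\big\{\|Rf\|_\Pi^2:\ \Pi f=0,\ \|f\|_\Pi=1\big\}.$$
This definition does not need reversibility. A reversible kernel is called positive if it is positive semidefinite on $L^2(\Pi)$.

The map $\tau_{ij}$ exchanges coordinates $i$ and $j$. Under a product measure, $\operatorname{var}_B$ is the variance over the coordinates in $B$. The letter $C$ denotes an absolute constant whose value may vary.

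### 1.3 Organization

Section 2 states the two theorems. Section 3 constructs the example. Sections 4 and 5 analyze its exact and numerical versions. The proofs are in the appendices.

## 2 Parallel Tempering under Numerical Error

Let $\pi_0,\dots,\pi_K=\pi$ be densities with a common support, and let $\Pi=\pi_0\times\dots\times\pi_K$. We refer to the index $k$ as a level. The usual ladder is
$$\pi_k\propto\pi^{k/K}\pi_0^{1-k/K}. \tag{2.1}$$

One iteration of PT first updates every coordinate $x^k$ by a $\pi_k$-reversible kernel $M_k$. It then chooses $k<K$ uniformly and exchanges $x^k$ and $x^{k+1}$ with probability
$$\min\left\{1,\frac{\pi_k(x^{k+1})\pi_{k+1}(x^k)}{\pi_k(x^k)\pi_{k+1}(x^{k+1})}\right\}.$$
Writing $Q$ for the swap step and $M=M_0\otimes\dots\otimes M_K$, the kernel is $P=MQ$. Hats denote the same objects built from approximate densities.

### 2.1 Loss of rapid mixing

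In the first theorem, both samplers use (2.1) with the same $\pi_0$. The kernel $M_0$ draws an independent sample from $\pi_0$. Every other level uses RWM with a standard Gaussian proposal.

**Theorem 2.1.** *For every $\delta\in(0,1/3)$ there is $c>0$ such that the following holds for infinitely many $K$. There are densities $\pi_0,\pi,\hat\pi$ on $\mathbb R^2$, with a common support, for which:*

1. *$|\log\hat\pi-\log\pi|\le K^{-1/3+\delta}$ on the support, and all stationary swap acceptance rates of both samplers lie in $[0.47,0.49]$.*
2. *$\kappa(P)\ge K^{-C}$.*
3. *$K^{-C\log K}\le\kappa(\widehat P)\le K^{-c\log K}$.*
4. *There is a set $S$ with $\hat\pi(S)\ge\pi(S)\ge1/10$ such that, if $\widehat X_0\sim\widehat\Pi$, then*
$$\mathbb P\big(\widehat X^K_j\notin S\text{ for all }j\le K^{c\log K}\big)\ge 1/5 .$$

In the example, $\log\hat\pi-\log\pi$ takes only two values and is constant on each mode. Every mode has polynomially large weight at every level, and RWM mixes rapidly within it.

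The theorem also limits how rapid mixing of PT can be characterized. A criterion that is preserved by bounded changes of the log-densities cannot be both necessary and sufficient. This covers polynomial lower bounds on mode weights, overlaps, within-mode gaps and the gap of simulated tempering.

### 2.2 A sufficient tolerance

The second theorem allows any state space and any ladder.

**Theorem 2.2.** *Suppose $\kappa=\kappa(P)>0$ and $|\log\hat\pi_k-\log\pi_k|\le\epsilon\le1$ for all $k$. Suppose each $\widehat M_k$ is $\hat\pi_k$-reversible and positive, and*
$$\widehat M_k(x,B)\ge e^{-2\epsilon}M_k(x,B)\quad\text{whenever }x\notin B. \tag{2.2}$$
*Let $\sigma^2=(K+1)\epsilon^2$, $\widehat X_0\sim\widehat\Pi$ and $\hat f_T=T^{-1}\sum_{j=1}^Tf(\widehat X_j)$. Then, for $|f|\le1$ and $T\ge1$,*
$$\mathbb E\big[(\hat f_T-\widehat\Pi f)^2\big]\le\frac{CK}{\kappa T}\exp\Big(6\sigma^2+4\sigma\sqrt{\log(2KT/\kappa)}\Big).$$

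Exact sampling and Gaussian RWM satisfy the conditions on $\widehat M_k$. For the positivity of RWM, see [3].

Suppose $\kappa\ge K^{-O(1)}$ and $\epsilon=O(\sqrt{\log K/K})$. Then any inverse polynomial mean square error is reached in polynomially many iterations. In contrast, part 4 of Theorem 2.1 keeps the mean square error of $f=1\{x^K\in S\}$ at or above $1/500$ for $K^{c\log K}$ iterations. Note that Theorem 2.2 bounds the estimation error and does not give a lower bound on $\kappa(\widehat P)$.

## 3 Construction: A Ladder of Percolation Gates

### 3.1 Densities with prescribed mode weights

Let $\mathcal T$ be a set of at most $K^2$ *types*, numbered $1,2,\dots$. Type $t$ corresponds to the strip $S_t=[tK,tK+1]\times\mathbb R$. A *profile* is a sequence $(\nu_l)_{l\in\mathbb Z}$ of probability vectors on $\mathcal T$.

Let $\zeta=K^{-3}$, let $\varphi$ be the standard normal density, and let $[y]$ be the integer nearest to $y$. Define
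$$q_j(t)=(1-\zeta)\sum_l\frac{2^{-|j-l|}}3\,\nu_l(t)+\frac{\zeta}{|\mathcal T|},\qquad \pi_k(z,y)=\varphi(y-k)\,q_{[y]}(t)\quad\text{for }(z,y)\in S_t .$$
The densities vanish outside the strips. Since $\pi_k\propto\pi_0e^{ky}$, they have the form (2.1).

The mode weights are
$$\mu_k(t):=\pi_k(S_t)=(1-\zeta)\sum_l\omega(k-l)\,\nu_l(t)+\frac\zeta{|\mathcal T|}. \tag{3.1}$$
Here $\omega$ is the convolution of $2^{-|j|}/3$ with the law of a rounded standard normal variable. It is symmetric, with $\omega(0)>0.12$, $\omega\le1/3$ and $\omega(j)\le C2^{-|j|}$. Moreover,
$$q_j(t)\ge K^{-5},\qquad \mu_k(t)\ge K^{-5},\qquad \tfrac12\le\mu_{k+1}(t)/\mu_k(t)\le2. \tag{3.2}$$

For a set $E\subset\mathcal T$, the numerical target $\hat\pi$ is obtained by multiplying $\pi$ by $e^{-\epsilon}$ on the strips of $E$ and normalizing. Its ladder has mode weights
$$\hat\mu_k(t)\propto\mu_k(t)\exp\big(-\tfrac kK\epsilon1_E(t)\big). \tag{3.3}$$

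We view the replicas as *tokens* that swaps carry between levels. A *configuration* $\mathbf t=(t_0,\dots,t_K)$ lists their types. Its stationary law is $\mu=\bigotimes_k\mu_k$ for the exact sampler and $\hat\mu=\bigotimes_k\hat\mu_k$ for the numerical one. Set
$$\mathcal D_\mu(F)=\mathbb E_\mu\operatorname{var}_{\{0\}}F+\sum_{k<K}\mathbb E_\mu(F\circ\tau_{k,k+1}-F)^2 .$$

**Lemma 3.1.** *Let $K$ be large and $\epsilon\le1$. If $\Gamma\ge1$ and $\operatorname{var}_\mu F\le\Gamma\mathcal D_\mu(F)$ for all $F$, then $\kappa(P)\ge K^{-C}/\Gamma$. The same implication holds for $\hat\mu$ and $\widehat P$.*

### 3.2 The gates

From now on, $N$ is an integer that is sufficiently large in terms of $\delta$. With a large absolute constant $C_0$, put
$$m=\lceil N^{\delta/2}\rceil,\quad r=m^3N,\quad n=m^9N^3,\quad w=\lceil C_0\log N\rceil,\quad\lambda=1+\frac1N,\quad\epsilon=\frac{20}N .$$

The levels are divided into consecutive blocks $B_{-m},\dots,B_{m+1}$. The blocks $B_g$ with $-m<g\le m$ are the *gates*. There are *junction types* $h_{-m},\dots,h_m$ and a special type $\star$.

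Each gate has its own vertex set, consisting of $n$ inner vertices, $r$ left ports and $r$ right ports. Every pair $\{u,v\}$ of its vertices is an *edge type*. Every vertex also has a *filler type*. We let $E$ be the set of all edge types.

The profile of gate $g$ is built from three pieces.

- A **plateau** of type $h$ consists of $2w+1$ levels with $\nu_l=\delta_h$.
- A **wall** consists of $4w$ levels. At each of them, $\nu_l$ is the point mass at a new *wall type* $t$ used nowhere else. We write $o(t)=l$.
- The **cell** of a vertex $v$ consists of four levels. At each of them, $\nu_l$ gives mass $\lambda/(4n)$ to every edge containing $v$. It gives mass $1/4$ to $h_{g-1}$ if $v$ is a left port, and to $h_g$ if $v$ is a right port. The remaining mass goes to the filler of $v$.

Gate $g$ contains, for each vertex $v$ in turn, the sequence
$$\text{plateau of }h_{g-1},\quad\text{wall},\quad\text{cell of }v,\quad\text{wall},$$
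and ends with one plateau of $h_g$. Its edge, filler and wall types are called *private*.

The first block is $B_{-m}=\{0\}$, and $\nu_l=\delta_{h_{-m}}$ for $l\le0$. The last block $B_{m+1}$ is a plateau of $h_m$ followed by the level $K$, where $\nu_K=\delta_\star$. For $l>K$ we take $\nu_l=\delta_{h_m}$.

Thus $K\asymp mnw$, and
$$N^3\le K\le N^{3+6\delta},\qquad|\mathcal T|\le K^2,\qquad\epsilon\le K^{-1/3+\delta},\qquad\mu_k(E)\le\tfrac12 .$$
We choose $C_0$ so that $\sum_{|j|>w}\omega(j)\le K^{-7}$ and so that (C.1) below holds.

Let $p_g$ be the last level of $B_g$. Then $\mu_{p_g}(h_g)\ge1-2\zeta$ for $g\le m$. Let $I_v$ be the set of levels within distance $w$ of the cell of $v$. These sets are disjoint, lie inside their gate, and contain none of the $p_g$.

A token of type $\{u,v\}$ located in $I_u$ is read as an *arc* $u\to v$. This makes each gate a random directed graph with mean out-degree close to $\lambda$. When a token climbs through the gate, some other token must descend across every cut that it passes. Reversing a directed path between the ports supplies this countercurrent: the gate absorbs one $h_g$ and releases one $h_{g-1}$. Such paths are plentiful under $\mu$. The error (3.3) makes the upper $m$ gates subcritical.

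## 4 The Exact Ladder

The plateaus of a gate allow two distant tokens in that gate to be exchanged at polynomial cost. Call a move *basic* if it changes the type at level $0$, or transposes two levels in one of the sets $\{p_{g-1}\}\cup B_g$. Let $G_F(\mathbf t)$ be the largest change of $F$, in absolute value, under one basic move from $\mathbf t$.

**Lemma 4.1.** *For every $F$, $\mathbb E_\mu G_F^2\le K^C\mathcal D_\mu(F)$.*

Crossing $2m$ gates requires more, because a polynomial cost cannot be paid in all of them at once. We therefore plant a path whose reversal leaves the law of the gate almost unchanged.

Fix a gate $g$ and let $\ell=mN$. Choose uniformly a path $v_0,\dots,v_{\ell+1}$ from a right port to a left port through $\ell$ distinct inner vertices. Put
$$a_0=h_g,\qquad a_i=\{v_{i-1},v_i\}\quad(1\le i\le\ell+1),\qquad a_{\ell+2}=h_{g-1}.$$
Independently choose $k_i\in I_{v_i}$ with law $\psi_{v_i}$, where $\psi_v(k)$ is proportional to $\sum_{l\in\text{cell of }v}\omega(k-l)$ on $I_v$.

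For $0\le s\le\ell+2$, *stage $s$* is obtained from a $\mu$-sample of the gate by overwriting
$$t_{k_i}=a_i\ \ (i<s),\qquad t_{k_i}=a_{i+1}\ \ (i\ge s),\qquad t_{p_g}=a_s .$$
The transposition of $p_g$ and $k_s$ takes stage $s$ to stage $s+1$. Let $Z_s$ be the density, with respect to $\mu$, of the law of stage $s$ on $B_g\setminus\{p_g\}$.

**Lemma 4.2.** *For every gate and every $s$, $\mathbb E_\mu Z_s^2\le1+Cm^{-3}$.*

These two lemmas give the inequality required by Lemma 3.1.

**Proposition 4.3.** *For every $F$, $\operatorname{var}_\mu F\le K^C\mathcal D_\mu(F)$.*

## 5 The Numerical Ladder

A token of type $t$ at level $k$ is *regular* if $\nu_l(t)>0$ for some $l$ with $|l-k|\le w$. Otherwise it is a *stray*. A private type is regular only in its own gate, and $h_g$ is regular only in $B_g\cup B_{g+1}$.

For a wall occupying the levels $b+1,\dots,b+4w$, define
$$\Xi=\sum_{y=b+w}^{b+3w-1}\ \sum_k\big(1\{k\le y\}-1\{o(t_k)\le y\}\big).$$
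The inner sum is over the levels of this wall that hold a regular token of some wall type. A gate is *sealed* if:

1. it contains no stray;
2. $|\Xi|<w$ for each of its walls;
3. its arcs contain no directed path from a left port to a right port, or from a right port to a left port.

A sealed gate cannot supply the countercurrent, and under $\hat\mu$ the upper gates are usually sealed.

**Lemma 5.1.** *If two sealed configurations of gate $g$ have the same multiset of private types, then they contain the same number of tokens of type $h_g$.*

**Lemma 5.2.** *Under $\hat\mu$, each level holds a stray with probability at most $2K^{-3}$. Each gate $g\ge1$ fails to be sealed with probability at most $Cm^{-3}$.*

A few unsealed gates and strays do occur, and the dynamics can move them. We must show that this is not enough to carry a token far.

Give a token in $B_g$ the *position* $\max(g,0)$. Give $h_g$ and the private types of gate $g$ the *home* $\max(g,0)$, and give $\star$ the home $m+1$. The *defects* of a configuration are the following integers:

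- the point $0$;
- the position and the home of every stray with positive position;
- the index of every unsealed gate $g\ge1$.

**Lemma 5.3.** *Consider a sequence of configurations in which each step either swaps two adjacent tokens, changes the type of the token at level $0$, or does nothing. If every configuration has at most $J$ defects, then no token changes its position by more than $100^{2J}$ between any two times.*

Travel from level $0$ to level $K$ thus requires $\Omega(\log m)$ simultaneous defects. By Lemma 5.2, this has stationary probability $\exp(-\Omega(\log^2m))$.

## 6 Conclusion

Rapid mixing of parallel tempering is not preserved by small uniform errors in the log-density. The failure can occur in two dimensions, with geometric tempering and well-tuned swap rates. For RWM updates, bounded test functions and a stationary start, a tolerance of order $K^{-1/2}$ preserves polynomial efficiency, while $K^{-1/3+\delta}$ does not. The exponent $1/3$ reflects the critical window of a random graph. The optimal exponent remains open, as does whether the tolerance in Theorem 2.2 also preserves a polynomial spectral gap.

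## Appendix A. Proof of the reduction to mode weights

**Proof of Lemma 3.1.** Consider RWM for the density $\varphi(y)$ on $[0,1]\times\mathbb R$. Compact sets are small and $e^{|y|}$ is a drift function. The chain is reversible and geometrically ergodic, so it has a spectral gap [18], which is an absolute constant.

On each strip, $K^{-5}\varphi(y-k)\le\pi_k\le\varphi(y-k)$. Let $g\in L^2(\Pi)$ and $\bar g=\mathbb E[g\mid\mathbf t]$. Comparison of Dirichlet forms on each strip, followed by the Efron–Stein inequality, gives
$$\|g-\bar g\|^2\le K^C\sum_k\mathcal E_{M_k}(g)\le K^C\mathcal E_{M^2}(g). \tag{A.1}$$
The last step uses $M^2\preceq M\preceq M_k$, which holds because the $M_k$ are commuting positive contractions.

The swap at $k$ is accepted with probability $\min\{1,e^{y_k-y_{k+1}}\}$. Given $\mathbf t$, the event
$$\{y_k\in[k+1,k+2],\ y_{k+1}\in[k-1,k]\}$$
has probability at least $K^{-C}$. On this event the swap is accepted, and a second proposal of the same swap is rejected with probability at least $1/2$. Hence $Q^2$ takes $\mathbf t$ to $\tau_{k,k+1}\mathbf t$ with conditional probability at least $K^{-C}$. It follows that
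$$\mathcal D_\mu(\bar g)\le K^C\big(\mathcal E_{Q^2}(\bar g)+\mathcal E_{M_0}(\bar g)\big).$$

For $R\in\{Q^2,M_0\}$ we have $\mathcal E_R(\bar g)\le2\mathcal E_R(g)+2\|g-\bar g\|^2$. Together with (A.1) and the hypothesis, this yields
$$\operatorname{var}_\Pi g\le K^C\Gamma\big(\mathcal E_{Q^2}(g)+\mathcal E_{M^2}(g)\big).$$

Now let $\Pi f=0$ and $g=Qf$. Then
$$\Delta:=\|f\|^2-\|Pf\|^2=\mathcal E_{Q^2}(f)+\mathcal E_{M^2}(g),\qquad\mathcal E_{Q^2}(g)\le\mathcal E_{Q^2}(f).$$
Therefore $\|f\|^2\le\|g\|^2+\Delta\le K^C\Gamma\Delta$, which is the claim.

For the numerical sampler, the conditional laws given $\mathbf t$ and the moves within strips are unchanged. The swap ratio changes by a factor of at most $e^{\epsilon/K}$. The same argument applies. ∎

## Appendix B. Verification for the exact ladder

We use the following consequence of the Cauchy–Schwarz inequality. Suppose a permutation $\tau$ is a product of $j$ adjacent swaps, and every partial product $\tau'$ satisfies $\mu(\tau'\mathbf t)\ge\theta\mu(\mathbf t)$ for all $\mathbf t$. Then
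$$\mathbb E_\mu(F\circ\tau-F)^2\le j^2\theta^{-1}\mathcal D_\mu(F). \tag{B.1}$$

**Proof of Lemma 4.1.** By (3.2), the moves at level $0$ contribute at most $2K^5\,\mathbb E_\mu\operatorname{var}_{\{0\}}F$. It remains to bound each of the at most $K^2$ basic transpositions $\tau_{uv}$, $u<v$.

Call the centers of the $h_{g-1}$-plateaus of $B_g$ *stations*. By (3.1) and the choice of $w$, any two stations $k,k'$ satisfy $\mu_k(t)\le(1+K^{-1})\mu_{k'}(t)$ for all $t$.

Let $u=c_0<c_1<\dots<c_{s+1}=v$, where $c_1,\dots,c_s$ are the stations strictly between $u$ and $v$. Consecutive terms differ by at most $Cw$. We realize $\tau_{uv}$ by the successive transpositions
$$(c_0c_1),\ (c_1c_2),\ \dots,\ (c_sc_{s+1}),\ (c_{s-1}c_s),\ \dots,\ (c_0c_1).$$
We realize each of these by adjacent swaps in the same way. At most $2K$ swaps are used in total.

At any intermediate time, all but five tokens fall into three classes: unmoved tokens, tokens moved from one station to another, and at most $Cw$ tokens shifted by one level. By (3.2), inequality (B.1) applies with
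$$\theta=K^{-25}(1+K^{-1})^{-K}2^{-Cw}\ge K^{-C}.\qquad∎$$

**Proof of Lemma 4.2.** Let $\lambda'=1+1/(2N)$. For $k\in I_v$, equation (3.1) gives $\mu_k(e)\ge(\lambda'/n)\psi_v(k)$ for each edge $e\ni v$. If $v$ is a port with junction type $h$, it also gives $\mu_k(h)\ge\psi_v(k)/2$.

Writing type $t$ at a $\psi_v$-distributed level produces the density
$$Y_{v,t}=\sum_{k\in I_v}\psi_v(k)\frac{1\{t_k=t\}}{\mu_k(t)}.$$
Separating equal and distinct levels gives
$$\mathbb E_\mu Y_{v,t}=1,\qquad\mathbb E_\mu[Y_{v,t}Y_{v,t'}]\le1+1\{t=t'\}\sum_{k}\frac{\psi_v(k)^2}{\mu_k(t)}.$$
The last sum is at most $b:=n/\lambda'$ for an edge type and at most $2$ for a junction type.

The density $Z_s$ is an average, over paths, of products of these variables. Variables belonging to different vertices are independent, and a path writes each of its edges at most once. Let $\gamma,\gamma'$ be independent paths, and let $\chi$ be the number of ports they share. Identifying a path with its set of undirected edges,
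$$\mathbb E_\mu Z_s^2\le\mathbb E\big[3^\chi(1+b)^{|\gamma\cap\gamma'|}\big]=\mathbb E\sum_{A\subset\gamma}b^{|A|}\,3^\chi\,1\{A\subset\gamma'\}.$$

Fix $\gamma$. Put $n'=n-\ell$ and $\rho=b/n'$, so that $\rho\le1-1/(3N)$. Prescribing the vertices of $\gamma'$ at $i$ inner places has probability at most $(n')^{-i}$. Prescribing a port independently costs a factor $1/r$.

Split a proper subset $A$ into maximal runs of consecutive edges. The runs are vertex-disjoint, and they contribute as follows.

- A run of $j$ edges that avoids the ports has at most $2\ell$ placements in $\gamma'$. It contributes a factor of at most $2\ell\rho^j/n'$, and it starts at one of at most $\ell$ places in $\gamma$.
- A run of $j$ edges that contains a port has one placement. It contributes at most $3\rho^j/r$.
- A port that lies in no run contributes $1+2/r$.

The remaining term $A=\gamma$ is at most $9n'\rho^{\ell+1}/r^2$. Summing the geometric series, we obtain
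$$\mathbb E_\mu Z_s^2\le\Big(1+\frac{9N}r\Big)^2\Big(1+\frac{6N\ell}{n'}\Big)^{\ell}+9ne^{-m/3}.$$
Since $N/r=m^{-3}$, $N\ell^2/n=m^{-7}$ and $m\ge N^{\delta/2}$, the right side is at most $1+Cm^{-3}$. ∎

**Proof of Proposition 4.3.** Let $\mathbb E_{<g}$ average over the blocks below $B_g$ with respect to $\mu$. Orthogonality of martingale differences gives
$$\operatorname{var}_\mu F=\mathbb E\operatorname{var}_{\{0\}}F+\sum_{g=-m+1}^{m+1}\mathbb E\operatorname{var}_{B_g}(\mathbb E_{<g}F).$$

Let $\mathbb E^*_{<g}$ average over the same blocks under a different law: level $0$ holds $h_{-m}$, and the gates are independently in stage $0$. By Lemma 4.2, the density of this law has second moment at most
$$(1+Cm^{-3})^{2m}(1-2\zeta)^{-(2m+1)}\le1+Cm^{-2}.$$
The Cauchy–Schwarz inequality then gives $\mathbb E(\mathbb E_{<g}F-\mathbb E^*_{<g}F)^2\le Cm^{-2}\operatorname{var}_\mu F$. There are only $2m+1$ such terms, so they can be absorbed on the left. The Efron–Stein inequality now yields
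$$\operatorname{var}_\mu F\le2\,\mathbb E\operatorname{var}_{\{0\}}F+4\sum_{g>-m}\sum_{k\in B_g}\mathbb E\operatorname{var}_{\{k\}}(\mathbb E^*_{<g}F). \tag{B.2}$$

Fix $k\in B_g$ and two types $a,a'$. Also fix the types $\xi$ at all other levels of the blocks $B_g,\dots,B_{m+1}$. Start with $t_k=a$, and draw the lower blocks from the law defining $\mathbb E^*_{<g}$, together with their planted paths. Perform the following basic moves.

1. Change the type at level $0$ to $a'$.
2. For $i=-m+1,\dots,g-1$, run gate $i$ through all its stages and then transpose $p_{i-1}$ and $p_i$. After this, $p_{i-1}$ holds $h_{i-1}$ and $p_i$ holds $a'$.
3. Transpose $p_{g-1}$ and $k$.
4. Repeat the transpositions of step 2 in reverse order, and change the type at level $0$ to $h_{-m}$.

This restores the lower blocks and leaves $t_k=a'$. The number of moves is deterministic and at most $CK$.

Consider the law of the lower blocks and level $k$ after any fixed number of these moves. It is a product. On each $B_i\setminus\{p_i\}$ it has one of the densities $Z_s$. At the levels $p_i$ and $k$ it is a point mass, and with at most three exceptions this point mass is $h_i$ at $p_i$. By Lemma 4.2 and (3.2), its density has second moment at most $CK^{15}$.

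Each move changes $F$ by at most $G_F$. Applying the Cauchy–Schwarz inequality to each move gives
$$\big|\mathbb E^*_{<g}F(a,\xi)-\mathbb E^*_{<g}F(a',\xi)\big|^2\le K^C\,\mathbb E_\mu[G_F^2\mid\xi].$$
We average over $a,a',\xi$, substitute in (B.2), and apply Lemma 4.1. ∎

## Appendix C. Verification for the numerical ladder

**Proof of Lemma 5.1.** Call the plateaus and cells of the gate *islands*. In a gate without strays, each token that is not of a wall type lies within distance $w$ of exactly one island. Its type occurs in the profile of that island.

Take a wall on the levels $b+1,\dots,b+4w$, and let $b+w\le y<b+3w$. The number $n_0$ of non-wall tokens of the gate at levels up to $y$ does not depend on $y$. Let $L(y)$ be the number of wall tokens in the gate whose type has $o(t)\le y$.

A regular wall token located outside this wall has $k$ and $o(t_k)$ on the same side of every such $y$. Counting the levels of the gate up to $y$ therefore gives
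$$\frac1{2w}\sum_{y=b+w}^{b+3w-1}\big(y-p_{g-1}-L(y)\big)=n_0+\frac{\Xi}{2w}.$$
The left side depends only on the private multiset, and $|\Xi|<w$. Rounding determines $n_0$. Hence the two configurations have the same number of non-wall tokens at each island. They also have the same filler counts, so their out-degrees agree at every inner vertex.

Their arcs are two orientations of the same multigraph. Take the edges on which the orientations differ, directed as in the first configuration. The resulting directed graph is balanced at every inner vertex. If it had a nonzero net flow out of the right ports, it would contain a directed path between the two sets of ports. This is excluded because the gate is sealed.

The total out-degree of the right ports is therefore the same in both configurations, and so is the number of $h_g$ tokens at their cells. All other $h_g$ tokens of the gate are at the last plateau, whose count also agrees. ∎

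**Proof of Lemma 5.2.** By (3.3), $\hat\mu_k\le e^\epsilon\mu_k$. A level holds a stray with probability at most $e^\epsilon(\zeta+K^{-7})\le2K^{-3}$.

*Walls.* Under $\mu$, except with probability $4w\zeta$, the type at each level $k$ of a given wall is drawn from $\nu_{k+D_k}$. Here the $D_k$ are independent with law $\omega$. Put $D'_k=D_k1\{|D_k|\le w\}$. Then $\Xi=\sum_k\eta_k$, where
$$\eta_k=\sum_{y=b+w}^{b+3w-1}\big(1\{k\le y\}-1\{k+D'_k\le y\}\big).$$
Indeed, $\eta_k=0$ whenever $k+D'_k$ lies outside the wall.

The $4w$ variables $\eta_k$ are independent and satisfy $|\eta_k|\le|D_k|$. Each $y$ contributes $\mathbb E D'_k=0$ to the mean of their sum. Since $\omega$ has exponential tails,Bernstein's inequality gives
$$\mu(|\Xi|\ge w)\le2e^{-w/C}+4w\zeta\le K^{-2} \tag{C.1}$$
when $C_0$ is large. The event depends on only $4w$ levels, so its probability under $\hat\mu$ is at most $e^{4w\epsilon}K^{-2}\le2K^{-2}$.

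*Paths.* In a gate $g\ge1$ we have $\beta:=k/K\ge1/3$. Since $\mu_k(E)\le1/2$, every edge type $e$ satisfies
$$\frac{\hat\mu_k(e)}{\mu_k(e)}\le\frac{2\exp(-\beta\epsilon)}{1+\exp(-\beta\epsilon)}\le1-\frac3N .$$
A given arc $u\to v$ is thus present with probability at most
$$\sum_{k\in I_u}\hat\mu_k(\{u,v\})\le\Big(1-\frac3N\Big)\Big(\frac\lambda n+CwK^{-3}\Big)\le\frac{1-1/N}{n}.$$
Arcs with distinct tails are independent. A shortest path between the two sets of ports has only inner vertices in its interior. Such a path exists with probability at most
$$2r^2\sum_{j\ge0}n^j\Big(\frac{1-1/N}{n}\Big)^{j+1}\le\frac{2r^2N}{n}=2m^{-3}.$$
A union bound over the levels and walls of the gate completes the proof. ∎

**Proof of Lemma 5.3.** Call a configuration *$p$-sparse* if no two defects are at a distance in $(100^p,100^{p+1}]$. Its *rank* is the least $p\ge0$ for which it is $p$-sparse.

Suppose a configuration is not $p$-sparse. In a minimal cover of its defects by intervals of length $100^p$, two intervals then fit inside one of length $100^{p+2}$. The covering number thus drops by at least one between the scales $p$ and $p+2$. A configuration with at most $J$ defects therefore has rank less than $2J$. It suffices to prove the following statement for every $p$.

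> If all configurations strictly between two times have rank less than $p$, then no token changes its position by more than $100^p$ between those times.

For $p=0$ there is at most one step, and the statement is clear. Assume it for $p$ and put $d=100^p$. Consider a time interval whose interior configurations have rank at most $p$, and call those of rank exactly $p$ *snapshots*.

Between consecutive snapshots, each token stays within $d$ of its position at either one. The same holds on the first and last parts of the interval. We will show that a token moves by at most $20d$ between any two snapshots. The total is then at most $22d\le100^{p+1}$.

*Step 1: tokens near their homes.* At a snapshot, let $\mathcal N$ be the set of tokens whose home exceeds $2d$ and whose position is within $d$ of that home. Such a token cannot reach position $0$ before the next snapshot, so it keeps its type. At the next snapshot it is within $2d$ of its home.

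If it is then regular, the distance is at most $1$. If it is a stray, its position and home are both defects, and sparsity reduces the distance to at most $d$. The same argument applies backward in time. Hence $\mathcal N$, and the types of its members, are the same at all snapshots. These tokens move by at most $2d$.

*Step 2: the other tokens.* A token more than $d$ from its home is located at a defect. As $0$ is a defect, its position is either at most $d$ or greater than $100d$. Consequently, a token outside $\mathcal N$ either has position at most $3d$, or is at a defect beyond $100d$.

Let $\mathcal F$ be the set of tokens of the second kind. This set is also the same at all snapshots, because a token moves by at most $d$ between consecutive ones. If two members of $\mathcal F$ are more than $d$ apart at one snapshot, they are more than $100d$ apart. They then keep their order at all snapshots.

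*Step 3: tokens in $\mathcal F$ cannot travel.* Suppose $a\in\mathcal F$ has position $x$ at one snapshot and position greater than $x+20d$ at another. Call these the first and second snapshot, in either time order. By sparsity, one of the integers $g\in\{x+5d,\,x+15d\}$ has no defect within distance $2d$ at either snapshot. Thus gate $g$ is sealed at both, and all its tokens belong to $\mathcal N$.

At both snapshots, every token of $\mathcal N$ with home within $d$ of $g$ is regular. This has two consequences.

- The private tokens in gate $g$ are exactly the members of $\mathcal N$ having those types. By Lemma 5.1, the gate contains equally many $h_g$ tokens at the two snapshots.
- A token of $\mathcal N$ lies beyond $g$ exactly when its home exceeds $g$, or it has type $h_g$ and lies outside gate $g$.

The number of tokens of $\mathcal N$ beyond $g$ is therefore the same at both snapshots. The remaining levels beyond $g$ are filled by $\mathcal F$, so the same is true of $\mathcal F$.

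On the other hand, every member of $\mathcal F$ that is beyond $g$ at the first snapshot stays beyond $a$. It is therefore beyond $g$ at the second snapshot. So is $a$, which was not beyond $g$ at the first. This is a contradiction. ∎

**Proof of Theorem 2.1.** We use the densities of Section 3.

**For Claim 1,** we have $|\log\hat\pi-\log\pi|\le\epsilon\le K^{-1/3+\delta}$. Under $\Pi$, the variable $y_k-y_{k+1}$ is normal with mean $-1$ and variance $2$. Each acceptance rate is therefore
$$2\int_{-\infty}^{-1/\sqrt2}\varphi(y)\,dy=0.479\ldots$$
The numerical rates differ from this by a factor of at most $e^{3\epsilon}$.

**For Claim 2,** combine Lemma 3.1 and Proposition 4.3.

**For Claim 4,** take $S=S_\star$. Then $\hat\pi(S)\ge\pi(S)\ge(1-\zeta)\omega(0)>1/10$. Let $A$ be the event that no token has type $\star$. We have $\hat\mu_k(\star)\le1/2$ and $\sum_k\hat\mu_k(\star)\le1.1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, it follows that $\widehat\Pi(A)\ge4^{-1.1}>0.21$.

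Put $i=\lfloor\log m/(6\log100)\rfloor$ and $T=\lfloor m^{i/2}\rfloor$. Under $\hat\mu$, the number of strays is a sum of independent indicators, and so is the number of unsealed gates $g\ge1$. By Lemma 5.2, each sum has mean at most $1/m$. Each is therefore at least $i$ with probability at most $m^{-i}$, and
$$\hat\mu(\text{more than }3i\text{ defects})\le2m^{-i}.$$

Run the stationary numerical chain for $T$ iterations. After each update step and each swap step, the configuration has law $\hat\mu$. A single RWM proposal reaches another strip with probability at most $e^{-K}$. Thus the hypotheses of Lemma 5.3 hold with $J=3i$, except with probability at most
$$2(2T+1)m^{-i}+TKe^{-K}=o(1).$$

When they hold, no token goes from position $0$ to position $m+1$, because $100^{6i}\le m$. If $\widehat X_0\in A$ as well, a token can acquire type $\star$ only at level $0$, so level $K$ never holds that type. Hence
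$$\mathbb P\big(\widehat X_0\in A,\ \widehat X^K_j\in S\text{ for some }j\le T\big)=o(1). \tag{C.2}$$
Since $\log T\ge\delta^2\log^2K/C$, Claim 4 follows.

**For Claim 3,** the definition of the gap and (C.2) give
$$(1-\kappa(\widehat P))^{T/2}\ge\widehat\Pi(A)\,\hat\pi(S)-\mathbb P(\widehat X_0\in A,\ \widehat X^K_T\in S)\ge1/50 .$$
Thus $\kappa(\widehat P)\le C/T$, which is the upper bound.

For the lower bound we use the recursion of Lee and Shen [12]. Write $\tau_{uv}=\tau_{us}\tau_{sv}\tau_{us}$ with $s=\lfloor(u+v)/2\rfloor$, and iterate. This expresses $\tau_{0k}$ through at most $K^2$ adjacent swaps. The recursion has depth $O(\log K)$, and each depth accounts for at most three displaced tokens in any partial product.

Since $\hat\mu_k\ge K^{-5}/2$, inequality (B.1) holds for $\hat\mu$ with $\theta=K^{-C\log K}$. Level $k$ can be resampled by applying $\tau_{0k}$, changing the type at level $0$, and applying $\tau_{0k}$ again. The configurations between these three operations differ from the initial one only at levels $0$ and $k$, which costs a further factor $K^C$. The Efron–Stein inequality gives $\operatorname{var}_{\hat\mu}F\le K^{C\log K}\mathcal D_{\hat\mu}(F)$, and Lemma 3.1 applies. ∎

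## Appendix D. Proof for the sufficient tolerance

**Proof of Theorem 2.2.** Let $\mathcal S=\mathcal E_Q+\sum_k\mathcal E_{M_k}$, and define $\widehat{\mathcal S}$ likewise under $\widehat\Pi$.

*Step 1: the exact sampler.* We have
$$I-MQ=(I-M)+(I-Q)-(I-M)(I-Q),$$
and $\|(I-R)g\|^2\le2\mathcal E_R(g)$ for any reversible kernel $R$. Hence $\mathcal E_P\le2(\mathcal E_M+\mathcal E_Q)$. The $M_k$ are commuting self-adjoint contractions, so $\mathcal E_M\le\sum_k\mathcal E_{M_k}$. Also $\mathcal E_P(g)\ge(1-\sqrt{1-\kappa})\operatorname{var}_\Pi g$. Together these give
$$\operatorname{var}_\Pi g\le(4/\kappa)\,\mathcal S(g). \tag{D.1}$$

*Step 2: the numerical sampler.* With $u=\widehat Qg$ and norms in $L^2(\widehat\Pi)$,
$$2\mathcal E_{\widehat P}(g)=\|g-\widehat Mu\|^2+\big(\|g\|^2-\|u\|^2\big)+\big(\|u\|^2-\|\widehat Mu\|^2\big).$$
Positivity gives $\|u-\widehat Mu\|^2\le\mathcal E_{\widehat M}(u)\le\|u\|^2-\|\widehat Mu\|^2$. It follows that $\|g-u\|^2\le4\mathcal E_{\widehat P}(g)$. Consequently,
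$$\mathcal E_{\widehat Q}(g)=\tfrac12\big(\|g-u\|^2+\|g\|^2-\|u\|^2\big)\le3\mathcal E_{\widehat P}(g),$$
$$\mathcal E_{\widehat M_k}(g)\le\mathcal E_{\widehat M}(g)\le2\mathcal E_{\widehat M}(u)+2\|g-u\|^2\le12\mathcal E_{\widehat P}(g).$$
Summing, we obtain
$$\widehat{\mathcal S}(g)\le CK\,\mathcal E_{\widehat P}(g). \tag{D.2}$$

*Step 3: change of measure.* Let $W=\log(d\widehat\Pi/d\Pi)$. Under either measure, $W$ is a sum of $K+1$ independent terms in $[-\epsilon,\epsilon]$. Since $\Pi e^W=\widehat\Pi e^{-W}=1$, Hoeffding's lemma and Jensen's inequality bound both of its means by $\sigma^2/2$ in absolute value.

Put $\Lambda=2\log(2KT/\kappa)$ and $H=3\sigma^2+\sigma\sqrt{2\Lambda}$. By Hoeffding's inequality, the event $\{|W|>H\}$ has probability at most $p=2e^{-H-\Lambda}$ under either measure.

The numerical swap probabilities are at least $e^{-4\epsilon}$ times the exact ones. Using (2.2) and splitting each integral according to this event, we get for $|g|\le2$
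$$\operatorname{var}_{\widehat\Pi}g\le e^H\operatorname{var}_\Pi g+16p,\qquad\mathcal S(g)\le e^{H+4}\widehat{\mathcal S}(g)+8(K+2)p .$$
Combining these with (D.1) and (D.2) yields
$$\operatorname{var}_{\widehat\Pi}g\le\Gamma\,\mathcal E_{\widehat P}(g)+CT^{-2},\qquad\Gamma=CKe^{2H}/\kappa. \tag{D.3}$$

*Step 4: the estimator.* Let $f_0=f-\widehat\Pi f$ and $g_j=j^{-1}\sum_{i=0}^{j-1}\widehat P^if_0$. Then $g_j$ is centered, $|g_j|\le2$ and $\|f_0\|\le1$. Since $(I-\widehat P)g_j=(f_0-\widehat P^jf_0)/j$, we have $\mathcal E_{\widehat P}(g_j)\le2\|g_j\|/j$. Inequality (D.3) then gives $\|g_j\|\le2\Gamma/j+C/T$. By stationarity,
$$\mathbb E\big[(\hat f_T-\widehat\Pi f)^2\big]\le\frac2{T^2}\sum_{j=1}^Tj\,\langle f_0,g_j\rangle_{\widehat\Pi}\le\frac{C\Gamma}{T}.$$
Finally, $2H=6\sigma^2+4\sigma\sqrt{\log(2KT/\kappa)}$. ∎
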